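# Lyapunov variables in polynomial matrix inequalities and $H_\infty$ static output feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— The stabilizing static output feedback gains of a linear plant are described by a polynomial matrix inequality (PMI) in the gains alone. Henrion and Lasserre asked for a similar description of $H_\infty$ performance. We prove that in general no exact one exists, and we determine, up to constant factors, how many additional variables are needed in the worst case. Consider plants of order $n\ge2$ with $q\ge2$ gains, and allow strict and non-strict inequalities with any polynomial dependence on the gains. If the additional variables enter affinely, as Lyapunov variables do, then $\min(2n,q+1)$ of them always suffice. On a non-empty open set of plants at least $\frac14\lfloor\min(n,q)/2\rfloor$ are necessary, whatever the size of the PMI. If they may enter polynomially, one variable suffices. However, for $q\ge n$ and a scalar disturbance, the worst-case number is $\Theta(n/\log n)$ when size and degree must be polynomial in $n$.**

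***Index Terms*— Polynomial matrix inequality, static output feedback, $H_\infty$ control, semi-algebraic set, lower bounds**

## I. INTRODUCTION

State-space conditions for static output feedback (SOF) design involve the $q$ entries of the gain matrix, and also a Lyapunov matrix with $n(n+1)/2$ entries, where $n$ is the plant order. These instrumental variables quickly make global optimization impractical. Henrion and Lasserre [15] removed all of them from the stabilization problem by means of the Hermite criterion, and applied a convergent hierarchy of linear matrix inequality (LMI) relaxations to the resulting *polynomial matrix inequality* (PMI). In their conclusion they asked for the same elimination under $H_2$ and $H_\infty$ specifications. The $H_2$ case follows from a classical formula, see Remark 3.1. This paper deals with the $H_\infty$ case.

Three lines of earlier work bear on the question:

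- *Quantifier elimination* expresses an $H_\infty$ bound in the gains alone [2]. The result is a Boolean combination of inequalities, whereas a PMI expresses a conjunction.
- *Convex lifts* are subject to strong lower bounds [14], notably on the size of LMIs describing non-negative polynomials [4]. Topological obstructions to convexifying control problems are studied in [17]. These results require joint convexity in the final variables, so they do not cover bilinear matrix inequalities (BMIs) or PMIs.
- *Real algebraic geometry* uses families of orderings, called fans, to show that a set is not a conjunction of inequalities, or not a short union of such conjunctions [9], [3]. Non-negative quartics are a known example of the first phenomenon [6, Ch. 3]. On the other hand, inequalities can be traded for a single equation in one more variable [19].

Our contribution is a pair of lower bounds for *non-convex* formulations with instrumental variables, together with constructions that match them in order of magnitude. Let $r$ be the number of instrumental variables, $m$ the size of the PMI and $d$ its degree in these variables. For $n,q\ge2$ put $\ell=\lfloor\min(n,q)/2\rfloor$. We exhibit a non-empty open set of plants on which every exact formulation of the $H_\infty$ constraint satisfies

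$$(md+3)^r\ge(3/2)^\ell,\qquad\text{and}\qquad r\ge\ell/4\ \text{ if } d\le1 .$$

The first inequality excludes $r=0$, and so answers the question of [15] in the negative. The second one, our main result, does not depend on the size or on the degree in the gains. It covers every BMI that is bilinear in the gains and the instrumental variables. Both bounds are unconditional, and they are of a different nature from the NP-hardness of stabilization [18], a problem for which $r=0$ is possible.

Conversely, with non-strict inequalities, $2n$ affine variables suffice for every plant. So do $q+1$, although we then have no control on size or degree. The number of Lyapunov-type variables inherent in the problem is therefore linear in $\min(n,q)$ in the worst case.

Section II develops the theory for arbitrary semi-algebraic sets. Section III applies it to $H_\infty$ SOF design, where the obstruction comes from maximally flat frequency responses.

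## II. PMI DESCRIPTIONS WITH INSTRUMENTAL VARIABLES

We attach a subset of a Boolean cube to a semi-algebraic set, and show how a PMI description constrains this subset. We treat polynomial and affine instrumental variables in turn, then give a general construction and an example.

### A. PMI descriptions

A *description* of $\mathcal K\subset\mathbb R^q$ is a pair of real symmetric polynomial matrices $F,G$, either of which may be absent, such that

$$\mathcal K=\{\kappa\in\mathbb R^q:\ \exists w\in\mathbb R^r,\ F(\kappa,w)\succ0,\ G(\kappa,w)\succeq0\}.\tag{1}$$

Its *size* $m$ is the sum of the sizes of $F$ and $G$. Its *degree* $d$ is the largest degree of an entry with respect to $w$. The degree in $\kappa$ is unrestricted. The description is *affine* if $d\le1$. Systems of inequalities and equations are included through diagonal blocks.

We write $|\cdot|$ for the Euclidean norm. By *transfer* we mean the Tarski–Seidenberg principle [7]: a first-order statement with parameters in a real closed field holds in that field if and only if it holds in any given real closed extension.

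### B. Orderings and sign sets

Let $L_j=\mathbb R((z_1))\cdots((z_j))$ be the field of iterated Laurent series. Put $N=q+2$ and $L=L_N$. This field has a henselian valuation $v$ with residue field $\mathbb R$ and value group $\mathbb Z^N$. The group is ordered lexicographically, so that $v(z_1)>0$ and $v(z_{j+1})$ exceeds the value of every non-zero element of $L_j$. The valuation extends uniquely to every algebraic extension, with values in $\mathbb Q^N$. Elements of value zero are *units*, and those of positive value are *infinitesimal*.

We identify an ordering with its sign function. Let $E$ be a finite extension of $L$ whose set of orderings $X_E$ is non-empty. The following facts are standard consequences of Hensel's lemma and the theorems of Ostrowski and Baer–Krull [13].

- **(F1)** The residue field of $E$ is $\mathbb R$. Its value group $\Gamma_E$ contains $\mathbb Z^N$ with index $[E:L]$. A unit with positive residue has, in $E$, roots of all orders with positive residue.
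- **(F2)** The orderings of $E$ are exactly the homomorphisms $\tau:E^*\to\{\pm1\}$ that send each unit to the sign of its residue.

Given one ordering $\tau$, the others are thus $\tau\cdot(\chi\circ v)$ with $\chi\in\operatorname{Hom}(\Gamma_E,\{\pm1\})$. Hence $X_E$ is an affine space of dimension $N$ over $\mathbb F_2$. Its *affine subspaces* are the non-empty subsets closed under products of three elements. Prescribing the signs of $c$ elements of $E$ defines an affine subspace of codimension at most $c$, or the empty set. Considering leading principal minors, we obtain:

- **(F3)** The orderings for which a given symmetric matrix over $E$ is positive definite form an affine subspace of $X_E$, or the empty set.

The signs of $z_1,\dots,z_N$ identify $X=X_L$ with $\{\pm1\}^N$. The restriction map $\pi:X_E\to X$ is affine.

For $\sigma\in X$, let $R_\sigma$ be the real closure of $(L,\sigma)$. Its valuation ring $\mathcal O$ consists of the elements bounded in absolute value by a real number. For $\tau\in X_E$, we identify the real closure of $(E,\tau)$ with $R_{\pi(\tau)}$.

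Now fix a point $\hat\kappa\in(L_q)^q$. The *sign set* of a semi-algebraic set $\mathcal K$ at $\hat\kappa$ is

$$S=\{\sigma\in X:\ \hat\kappa\in\mathcal K(R_\sigma)\},$$

where $\mathcal K(R_\sigma)$ is defined over $R_\sigma$ by any formula that defines $\mathcal K$.

The two spare indeterminates allow us to make (1) strict and bounded. Put $\delta=z_{N-1}^2$, $\varepsilon=z_N^2$ and

$$M(w)=\operatorname{diag}\left(F(\hat\kappa,w)-\delta I,\ \ G(\hat\kappa,w)+\varepsilon I,\ \ \begin{bmatrix}1&\delta w^T\\ \delta w&I\end{bmatrix}\right).$$

The set $P_\sigma=\{w\in R_\sigma^r: M(w)\succ0\}$ is open and lies in the ball of radius $1/\delta$. Moreover $\deg\det M\le md+2$.

*Lemma 2.1:* If (1) holds, then $S=\{\sigma\in X:P_\sigma\ne\emptyset\}$.

*Proof:* Let $R'\subset R''$ be the real closures of $L_q$ and $L_{q+1}$ inside $R_\sigma$. Then $\delta$ is smaller than every positive element of $R'$, and $\varepsilon$ is smaller than every positive element of $R''$.

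If $\sigma\in S$, transfer gives a solution of $F(\hat\kappa,w)\succ0$, $G(\hat\kappa,w)\succeq0$ over $R'$. This solution lies in $P_\sigma$.

If $\sigma\notin S$, compactness and transfer give $\varepsilon_0>0$ in $R''$ such that the system $F\succeq\delta I$, $G+\varepsilon_0I\succeq0$, $\delta|w|\le1$ has no solution at $\hat\kappa$ over $R''$. It then has none over $R_\sigma$. As $\varepsilon<\varepsilon_0$, the set $P_\sigma$ is empty. ■

### C. Polynomial case

For $r=0$, fact (F3) says that $S$ is empty or affine. This is the classical fan obstruction [3]. We extend it to $r>0$ with the critical point method [5], choosing the sample points independently of the ordering.

*Theorem 2.2:* Suppose that $\mathcal K$ has a description with $r$ instrumental variables, size $m$ and degree $d$. Then each sign set of $\mathcal K$ is a union of at most $(md+3)^r$ affine subspaces.

*Proof:* We may assume $r\ge1$ and $S\neq\emptyset$. Let $f=\det M$, and let $\bar L$ be an algebraic closure of $L$. The formulas

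$$c=\frac{\lambda\nabla f(w)}{2f(w)}-w,\qquad c_0=\lambda-w^Tw-2c^Tw$$

define a morphism $(w,\lambda)\mapsto(c,c_0)$ from a Zariski open subset of $\bar L^{r+1}$ to $\bar L^{r+1}$. The dimensions being equal, its fibers over a non-empty Zariski open set are finite or empty. Choose a rational point $(c,c_0)$ in that set with $c_0>|c|^2$. Then $\rho(w)=w^Tw+2c^Tw+c_0$ is positive on every $R_\sigma^r$.

Consider the system

$$\rho(w)\nabla f(w)=2f(w)(w+c),\qquad f(w)\ne0.\tag{2}$$

If $w$ solves (2), then $(w,\rho(w))$ lies in the fiber over $(c,c_0)$. So (2) has finitely many solutions over $\bar L$. They are isolated zeros of $r$ equations of degree at most $md+3$. By Bézout's inequality there are at most $(md+3)^r$ of them.

To each solution $w$ associate the set

$$\pi\{\tau\in X_{L(w)}:\ M(w)\succ0\text{ for }\tau\}.$$

It is empty or affine by (F3), and it is contained in $S$ by Lemma 2.1.

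These sets cover $S$. Indeed, for $\sigma\in S$ the function $f/\rho$ is positive on the bounded open set $P_\sigma$ and vanishes on its boundary. By transfer it attains a maximum in $P_\sigma$, where (2) holds. An $L$-embedding of $R_\sigma$ in $\bar L$ identifies the maximizer with one of our solutions, and the associated set contains $\sigma$. ■

### D. Affine case

Theorem 2.2 says nothing when $r\geq1$ and $m$ is large. For affine descriptions there is a constraint from which $m$ is absent.

*Theorem 2.3:* Suppose that $\mathcal K$ has an affine description with $r$ instrumental variables, and let $S$ be a non-empty sign set of $\mathcal K$. Then there is an affine subspace $\mathcal A\subset X$ of codimension at most $4r$ such that $\mathcal A\cap S$ is a non-empty affine subspace.

The idea is to select the ordering whose feasible set has the smallest volume. A few signs confine the feasible sets of other orderings to the same region, and a few more force them to share a point.

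We use two classical theorems [12]. By Steinitz's theorem, a family of vectors that positively spans $\mathbb R^r$ contains at most $2r$ vectors that do so. By Helly's theorem, a finite family of convex sets in $\mathbb R^r$ with empty intersection contains at most $r+1$ sets with empty intersection. Our use of the latter follows the support constraint argument of convex programming, see e.g. [10].

*Proof:* For $r=0$ take $\mathcal A=X$. Assume $r\ge1$, and note that each $P_\sigma$ is convex.

*Step 1: Frames.* A *frame* is an invertible affine map $\varphi(u)=\varphi_0+\Phi u$ of $R_\sigma^r$, and we write $\det\varphi=\det\Phi$. It is *unimodular* if its coefficients lie in $\mathcal O$ and its determinant is a unit. It is *round* for $\sigma$ if $\varphi^{-1}(P_\sigma)$ contains a ball of $R_\sigma^r$ and is contained in another, both having real centers and positive real radii. Composition on the right with a unimodular frame preserves roundness.

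Every $\sigma\in S$ has a round frame. By transfer, there is a simplex of maximal volume with vertices in the closure of $P_\sigma$. Its interior lies in $P_\sigma$. By maximality, all barycentric coordinates of points of $P_\sigma$ lie in $[-1,1]$. So a frame mapping the standard simplex onto it is round.

Suppose that $\varphi$ is round and that $\psi$ is a frame with $\psi^{-1}(P_\sigma)\subset\mathcal O^r$. Then $\psi^{-1}\circ\varphi$ maps a ball with real center and radius into $\mathcal O^r$, so its coefficients lie in $\mathcal O$. Consequently

$$v(\det\varphi)\ge v(\det\psi),\quad\text{with equality if and only if $\psi$ is round.}\tag{3}$$

Indeed, equality makes $\psi^{-1}\circ\varphi$ unimodular, and the converse follows by exchanging the two frames. Thus $\mu(\sigma)=v(\det\varphi)\in\mathbb Q^N$ does not depend on the round frame.

Choose $\sigma\in S$ with $\mu(\sigma)$ maximal. Among its round frames, choose $\varphi$ whose coefficients generate an extension $E\subset R_\sigma$ of smallest degree over $L$. Column operations over the valuation ring $\mathcal O\cap E$ allow us to take $\Phi$ lower triangular. Let $\tau_0$ be the ordering of $E$ induced by $R_\sigma$. For $\tau\in X_E$, we abbreviate $P_{\pi(\tau)}$ to $P_\tau$ and regard $\varphi$ as a frame over the real closure of $(E,\tau)$.

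*Step 2: Keeping the frame round.* For each non-zero vector $\xi$ with entries in $E$, the affine function $u\mapsto\xi^TM(\varphi(u))\xi$ is non-zero. Factoring out a coefficient of smallest value and rescaling, write

$$\xi^TM(\varphi(u))\xi=c_\xi\,\big(h_\xi(u)+e_\xi(u)\big).$$

Here $c_\xi\in E^*$, the affine function $h_\xi$ has a real coefficient vector of norm one, and $e_\xi$ has infinitesimal coefficients. This decomposition involves no ordering.

Positive definiteness of a matrix over $E$ can be tested on vectors over $E$. So for $\tau\in X_E$ and real $u$,

$$\tau(c_\xi)h_\xi(u)>0\ \ \forall\xi\quad\Longrightarrow\quad\varphi(u)\in P_\tau\quad\Longrightarrow\quad\tau(c_\xi)h_\xi(u)\ge0\ \ \forall\xi.\tag{4}$$

The vectors $\tau_0(c_\xi)\nabla h_\xi$ positively span $\mathbb R^r$. To see this, note that the functions $\tau_0(c_\xi)h_\xi$ are non-negative on a real ball, hence positive at its center. If a non-zero real direction had a non-negative inner product with all their gradients, then by (4) the set $\varphi^{-1}(P_\sigma)$ would contain a real ray. This contradicts roundness.

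By Steinitz's theorem, we can select $\xi_1,\dots,\xi_{2r}$, possibly with repetitions, whose vectors positively span $\mathbb R^r$. Let $\mathcal A_1\subset X_E$ consist of the orderings that agree with $\tau_0$ on

$$c_{\xi_1},\dots,c_{\xi_{2r}},\ \Phi_{11},\dots,\Phi_{rr}.$$

It has codimension at most $3r$. Put $\mathcal Y=\mathcal A_1\cap\pi^{-1}(S)$.

We claim that $\varphi$ is round for every $\tau\in\mathcal Y$. Let $u\in\varphi^{-1}(P_\tau)$, so that

$$\tau_0(c_{\xi_j})\big(h_{\xi_j}(u)+e_{\xi_j}(u)\big)>0,\qquad j=1,\dots,2r.$$

If $|u|\notin\mathcal O$, divide by $|u|$ and take residues. This yields a real unit vector having a non-negative inner product with all the selected vectors, which is impossible. Hence $\varphi^{-1}(P_\tau)\subset\mathcal O^r$, and (3) gives $\mu(\pi(\tau))\ge v(\det\Phi)=\mu(\sigma)$. Equality holds by the choice of $\sigma$, and the claim follows from (3).

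*Step 3: The map $\pi$ is injective on $\mathcal A_1$.* Suppose not. Since $\pi$ is affine, there is a non-trivial character $\chi:\Gamma_E\to\{\pm1\}$, trivial on $\mathbb Z^N$, with $\tau_1=\tau_0\cdot(\chi\circ v)\in\mathcal A_1$. We realize $\chi$ by an automorphism of $E$.

For $\gamma\in\mathbb Q^N$ put $z^\gamma=\prod_j|z_j|^{\gamma_j}\in R_\sigma$. If $\gamma\in\Gamma_E$, then $z^\gamma\in E$. Indeed, take a positive $c\in E$ of value $\gamma$ and an integer $k\ge1$ with $k\gamma\in\mathbb Z^N$, and apply (F1) to the positive unit $c^k/z^{k\gamma}$.

Non-zero elements of the spaces $Lz^\gamma$ attached to distinct cosets have distinct values. The degree formula in (F1) therefore gives

$$E=\bigoplus_{\gamma\in\Gamma_E/\mathbb Z^N}Lz^\gamma .$$

Multiplying each summand by $\chi(\gamma)$ defines an $L$-automorphism $\alpha$ of order two. For $c\ne0$, the quotient $\alpha(c)/c$ is a unit with residue $\chi(v(c))$. Hence $\tau_1=\tau_0\circ\alpha$.

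As $\pi(\tau_1)=\sigma$, Step 2 shows that $\varphi$ is round for $\tau_1$. The order isomorphism $\alpha:(E,\tau_1)\to(E,\tau_0)$ extends to the real closures and fixes $M$. So the frame $\varphi^\alpha$, obtained by applying $\alpha$ to the coefficients, is round for $\tau_0$.

By Step 1, the map $U=\varphi^{-1}\circ\varphi^\alpha$ has coefficients in $\mathcal O$. Its linear part is lower triangular. Its diagonal entries $\alpha(\Phi_{jj})/\Phi_{jj}$ have residue $1$, because $\tau_1$ and $\tau_0$ agree on $\Phi_{jj}$. Thus $(\mathrm{id}+U)/2$ is unimodular, and

$$\tfrac12(\varphi+\varphi^\alpha)=\varphi\circ\tfrac12(\mathrm{id}+U)$$

is round for $\sigma$. Its coefficients lie in the fixed field of $\alpha$, which contradicts the minimality of $E$.

*Step 4: A common feasible point.* The real affine functions of norm one that are non-negative on a given ball form a compact set, and each is positive at the center. Since $\mathcal Y$ is finite, Step 2 and (4) provide a real $\eta>0$ such that the closed convex set

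$$C(\tau)=\{u\in\mathbb R^r:\ \tau(c_\xi)h_\xi(u)\ge\eta\ \ \forall\xi\}$$

is non-empty for every $\tau\in\mathcal Y$.

Sort the vectors $\xi$ into finitely many classes, according to the function $\tau\mapsto\tau(c_\xi)$ on the finite set $X_E$. This writes $C(\tau)$ as a finite intersection of closed convex sets $C_j(\tau)$, each of which depends on $\tau$ through the sign of one element of $E$.

Let $u_\tau$ be the point of least norm in $C(\tau)$. Choose $\tau^*\in\mathcal Y$ maximizing $|u_\tau|$, and put $u^*=u_{\tau^*}$. Apply Helly's theorem to the sets $C_j(\tau^*)$ and the open ball $\{|u|<|u^*|\}$. A subfamily with empty intersection must contain the ball. Hence at most $r$ of the sets $C_j(\tau^*)$ have an intersection $C^*$ that misses the ball. Then $u^*$ is the unique point of least norm in $C^*$.

Let $\mathcal A_2$ consist of the orderings in $\mathcal A_1$ that agree with $\tau^*$ on the corresponding signs. It has codimension at most $4r$ in $X_E$. If $\tau\in\mathcal A_2\cap\mathcal Y$, then $u_\tau\in C^*$ and $|u_\tau|\le|u^*|$, so that $u_\tau=u^*$. By (4) and Lemma 2.1,

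$$\mathcal A_2\cap\mathcal Y=\{\tau\in\mathcal A_2:\ M(\varphi(u^*))\succ0\text{ for }\tau\}.$$

This set contains $\tau^*$ and is affine by (F3).

Finally, put $\mathcal A=\pi(\mathcal A_2)$. Both $X_E$ and $X$ have dimension $N$, so by Step 3 the codimension of $\mathcal A$ is at most $4r$. Moreover $\mathcal A\cap S=\pi(\mathcal A_2\cap\mathcal Y)$ is a non-empty affine subspace. ■

### E. A sufficient number of affine variables

The next result bounds the number of affine variables by the dimension alone, much as the Bröcker–Scheiderer theorem [7] bounds the number of inequalities defining a basic set. Reduction to normal crossings is a known tool for separating semi-algebraic sets [1].

*Theorem 2.4:* Every semi-algebraic set $\mathcal K\subset\mathbb R^q$ has an affine description with $q+1$ instrumental variables and non-strict inequalities only.

*Proof:* We first show that for each irreducible real algebraic set $V\subset\mathbb R^q$ there are a proper algebraic subset $W\subset V$ and a symmetric polynomial matrix $G_V$, affine in $w\in\mathbb R^q$, such that

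$$\kappa\in\mathcal K\iff\exists w:\ G_V(\kappa,w)\succeq0\qquad\text{for }\kappa\in V\setminus W.\tag{5}$$

This is clear if $V$ is a point. Otherwise, membership in $\mathcal K\cap V$ is determined by the signs of finitely many polynomials $g_j$, none identically zero on $V$. By Hironaka's theorem [16], the field $\mathbb R(V)$ has a non-singular projective model $Z$ over $\mathbb R$ on which the zeros and poles of the $g_j$ lie in a simple normal crossing divisor $\Delta_1\cup\dots\cup\Delta_a$. At most $q$ components pass through any point.

The compact set $Z(\mathbb R)$ embeds in a Euclidean space by a rational map $\iota$ that is regular at all real points [7]. For each $i$, choose a vector $f_i$ of rational functions that are regular at every real point and generate the ideal of $\Delta_i$ there. For instance, take homogeneous equations of a common even degree and divide them by a power of the sum of squares of the coordinates.

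For $1\le c\le\min(a,q)$, let $f^{(c)}$ be the vector with blocks

$$\bigotimes_{i\in I}\frac{f_i}{|f_i|^2},\qquad I\subset\{1,\dots,a\},\quad \#I=c.$$

On $\Omega=Z(\mathbb R)\setminus\bigcup_i\Delta_i$, define the unit vectors $\nu_c=f^{(c)}/|f^{(c)}|$ and the bounded map $\Psi=(\iota,\nu_1,\nu_2,\dots)$.

We claim that for some $\eta>0$, the inequality $|\Psi(x)-\Psi(x')|<\eta$ implies that each $g_j$ has the same sign at $x$ and $x'$. Otherwise there are sequences $x_s,x_s'$ in $\Omega$ with $\Psi(x_s)-\Psi(x'_s)\to0$, at which a fixed $g_j$ has opposite signs. We may assume that both converge to a point $\bar x\in Z(\mathbb R)$.

Let $\Delta_1,\dots,\Delta_b$ be the components through $\bar x$, with local equations $\zeta_i$. Near $\bar x$ we have $f_i=\zeta_i\tilde f_i$, where $\tilde f_i$ is continuous and non-zero. After passing to a subsequence and renumbering, $|f_1(x_s)|\le\dots\le|f_b(x_s)|$. These norms tend to zero, while those of the other $f_i$ stay away from zero.

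For $c\le b$ and large $s$, the block $I=\{1,\dots,c\}$ therefore has the largest norm among the blocks of $\nu_c(x_s)$, and this norm is bounded below. So it has a positive inner product with the same block of $\nu_c(x_s')$. Near $\bar x$, this block is a positive multiple of

$$\zeta_1\cdots\zeta_c\ \tilde f_1\otimes\dots\otimes\tilde f_c .$$

Hence $\zeta_1\cdots\zeta_c$ has the same sign at $x_s$ and $x'_s$ for every $c\le b$, and so does each $\zeta_i$. But near $\bar x$, the function $g_j$ is a product of integer powers of the $\zeta_i$ and a non-vanishing continuous function. This contradiction proves the claim.

Let $\Omega^-\subset\Omega$ be the set of points whose sign pattern is rejected by $\mathcal K$. Cover $\Psi(\Omega^-)$ by finitely many open balls of radius $\eta$ with centers $\theta_k\in\Psi(\Omega^-)$. By the claim, a point $x\in\Omega$ lies outside $\Omega^-$ if and only if

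$$|\Psi(x)-\theta_k|^2\ge\eta^2\quad\text{for all }k.\tag{6}$$

Now impose

$$|w_cf^{(c)}|\le1,\qquad |f^{(c)}|\le w_c|f^{(c)}|^2.\tag{7}$$

These second-order cone constraints are LMIs in $w_c$ with coefficients in $\mathbb R(V)$. Their only solution is $w_c=1/|f^{(c)}|$, for which $\nu_c=w_cf^{(c)}$. Since $|\nu_c|=1$, expanding (6) gives inequalities that are affine in $w$, again with coefficients in $\mathbb R(V)$.

Choose $W$ so that the birational map from $V$ to $Z$ sends $V\setminus W$ regularly into $\Omega$, and so that a common denominator of these coefficients has no zero on $V\setminus W$. Multiplying by the square of this denominator gives (5).

It remains to glue. Given an algebraic set, apply (5) to each irreducible component $V$, enlarging $W$ to contain the intersections with the other components. The union of the sets $W$ has smaller dimension. Starting from $\mathbb R^q$ and iterating, we partition $\mathbb R^q$ into finitely many sets $V\setminus W$.

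Let $\rho_V,\rho_W$ be non-negative polynomials with zero sets $V,W$. Using the same $w$ and one more variable $w_0$, impose for every piece

$$\rho_W(\kappa)\,G_V(\kappa,w)+w_0\,\rho_V(\kappa)\,I\succeq0 .$$

For the piece containing $\kappa$, this is the inequality in (5). For any other piece, either $\kappa\in W$ and the block vanishes, or $\kappa\notin V$ and the inequality holds for all large $w_0$. ■

### F. Example

For $2\le 2\ell\le q$, consider

$$S_\ell=\{\sigma\in X:\ (\sigma(z_{2j-1}),\sigma(z_{2j}))\ne(+,+),\ \ j=1,\dots,\ell\}.$$

Covering such sets by affine subspaces is also studied in Boolean complexity [11].

*Lemma 2.5:* If $S_\ell$ is a sign set of $\mathcal K$, then every description of $\mathcal K$ satisfies $(md+3)^r\ge(3/2)^\ell$, and every affine description satisfies $r\ge\ell/4$.

*Proof:* The product of the three admissible values $(-,-)$, $(-,+)$, $(+,-)$ is $(+,+)$. So on an affine subspace contained in $S_\ell$, each of the $\ell$ pairs takes at most two values. Such a subspace contains at most a fraction $(2/3)^\ell$ of $S_\ell$, and Theorem 2.2 gives the first bound.

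For the second bound, let $\mathcal A$ be an affine subspace of codimension $c<\ell$ containing a point $\sigma\in S_\ell$. By Theorem 2.3, it suffices to show that $\mathcal A\cap S_\ell$ is not affine.

In additive notation, $\mathcal A=\sigma+\ker\Lambda$ with $\Lambda:\mathbb F_2^N\to\mathbb F_2^c$ linear. Let $a_j,b_j$ be the two vectors that move the $j$th pair of $\sigma$ to its other admissible values. Choose a maximal family of these vectors, with at most one for each $j$, whose images under $\Lambda$ are independent. As $c<\ell$, some index $j$ is not used.

By maximality, $\Lambda a_j$ and $\Lambda b_j$ are sums of images of chosen vectors. Thus either change of the $j$th pair can be compensated by admissible changes of other pairs. The $j$th pair takes three values on $\mathcal A\cap S_\ell$, which is therefore not affine. ■

## III. APPLICATION TO $H_\infty$ STATIC OUTPUT FEEDBACK DESIGN

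We now state the design problem and its usual BMI formulation. We then give descriptions with few instrumental variables, and use Lemma 2.5 to bound how few there can be.

### A. $H_\infty$ SOF design

Consider the plant of order $n$

$$\begin{array}{rcl}\dot x&=&A_0x+B_1u_1+B_2u_2\\ y_1&=&C_1x+D_{11}u_1+D_{12}u_2\\ y_2&=&C_2x+D_{21}u_1\end{array}$$

with a disturbance $u_1$ of dimension $m_1$, under the feedback $u_2=Ky_2$. Let $\kappa\in\mathbb R^q$ collect the entries of $K$. The closed-loop matrices

$$A=A_0+B_2KC_2,\quad B=B_1+B_2KD_{21},\quad C=C_1+D_{12}KC_2,\quad D=D_{11}+D_{12}KD_{21}$$

are affine in $\kappa$. With $T(s)=C(sI-A)^{-1}B+D$ and the performance level scaled to one, the set of admissible gains is

$$\mathcal K_\infty=\{\kappa\in\mathbb R^q:\ A\text{ is Hurwitz},\ \|T\|_\infty<1\}.$$

### B. State-space BMI formulation

By the bounded real lemma [8], $\kappa\in\mathcal K_\infty$ if and only if some symmetric $P$ satisfies

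$$P\succ0,\qquad\begin{bmatrix}A^TP+PA&PB&C^T\\B^TP&-I&D^T\\C&D&-I\end{bmatrix}\prec0 .$$

This is an affine description with $r=n(n+1)/2$. Stability alone is equivalent to $H(\kappa)\succ0$, where $H$ is the $n\times n$ Hermite matrix of $\det(sI-A)$ used in [15].

*Remark 3.1:* If $D=0$ and $A$ is Hurwitz, then

$$\|T\|_2^2=-\operatorname{vec}(C^TC)^T(A\otimes I+I\otimes A)^{-1}\operatorname{vec}(BB^T).$$

After multiplication by $\det(A\otimes I+I\otimes A)^2$, an $H_2$ bound adds one scalar polynomial inequality to $H(\kappa)\succ0$. It needs no instrumental variable.

### C. PMI formulations

*1) Spectral polynomial:* Define $p(t,\kappa)=\sum_{j=0}^np_j(\kappa)t^j$ by

$$p(\omega^2,\kappa)=(-1)^n\det\begin{bmatrix}-C^TC&(\mathrm i\omega I-A)^*&-C^TD\\ \mathrm i\omega I-A&0&-B\\-D^TC&-B^T&I-D^TD\end{bmatrix}.$$

The matrix is Hermitian, and changing the sign of $\omega$ conjugates it. So the right-hand side is indeed a real polynomial, even in $\omega$. A Schur complement gives

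$$p(\omega^2,\kappa)=|\det(\mathrm i\omega I-A)|^2\,\det\big(I-T(\mathrm i\omega)^*T(\mathrm i\omega)\big),$$

so that $p_n=\det(I-D^TD)$. When $A$ is Hurwitz, $I-T^*T$ is continuous in $\omega$ and tends to $I-D^TD$. Therefore

$$\kappa\in\mathcal K_\infty\iff H(\kappa)\succ0,\quad I-D^TD\succ0,\quad p(\cdot,\kappa)\text{ has no root in }[0,\infty).\tag{8}$$

*2) Counting roots:* As in [2], we treat the last condition by real root counting. Let $J(\kappa)$ be the $2n\times2n$ Bézout matrix of $\omega\mapsto p(\omega^2,\kappa)$ and its derivative. When $p_n\ne0$, its signature is the number of distinct real roots, by Hermite's theorem [5]. Write

$$\det(\lambda I-J)=\sum_{i=0}^{2n}(-1)^ie_i(\kappa)\lambda^{2n-i},\qquad g_i=e_{i-1}e_i .$$

Then

$$\operatorname{signature}J=\sum_{i=1}^{2n}\operatorname{sign}g_i.\tag{9}$$

Indeed, Descartes' rule is exact for real-rooted polynomials. The numbers of positive and negative eigenvalues are thus the numbers of sign changes in $((-1)^ie_i)$ and in $(e_i)$. Two successive non-zero terms contribute one change in total if their distance is odd, and zero or two if it is even. Both the distances and the contributions add up to the rank of $J$. Hence each distance is either one, or two with one change in each sequence, and (9) follows.

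*3) Polynomial matrix inequalities:* Formula (9) is linear in the signs, which leads to the following descriptions.

*Theorem 3.2:* For every plant, $\mathcal K_\infty$ has

- (a) an affine description with $2n$ instrumental variables and size $9n+m_1+2$;
- (b) for each $1\le r\le2n$, a description with $r$ instrumental variables, size at most $11n+m_1+2$ and degree at most $2\cdot3^{\lceil2n/r\rceil}$;
- (c) an affine description with $q+1$ instrumental variables.

All three use non-strict inequalities. In (a) and (b), the degree in $\kappa$ is $O(n(n+m_1))$.

*Proof:* In (a) and (b) we keep the two matrix inequalities of (8), and count each equation as two inequalities.

For (a), add

$$-1\le g_iw_i\le1,\qquad g_i^2w_i\ge\pm g_i\quad(i=1,\dots,2n),\qquad\sum_ig_iw_i=0 .$$

The inequalities force $w_i=1/|g_i|$ if $g_i\ne0$, and are void otherwise. In both cases $g_iw_i=\operatorname{sign}g_i$, and (9) applies.

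For (b), put $\vartheta=3^{\lceil2n/r\rceil}$ and split the indices $i$ into $r$ groups of size at most $\lceil2n/r\rceil$, with one variable for each group. By interpolation, there are polynomials $s_i$ of degree less than $\vartheta$, each in the variable of its group, that map $\{1,\dots,\vartheta\}^r$ onto $\{-1,0,1\}^{2n}$. Add, for all $i$ and $j$,

$$\prod_{k=1}^{\vartheta}(w_j-k)=0,\qquad(1-s_i^2)g_i=0,\qquad s_ig_i+1-s_i^2>0,\qquad\sum_is_i=0 .$$

On the grid, the two middle conditions say exactly that $s_i=\operatorname{sign}g_i$.

The entries of $J$ have degree $O(n+m_1)$ in $\kappa$, which gives the degree bound. Part (c) is a case of Theorem 2.4. ■

### D. Lower bounds

We call $\kappa^0$ a *flat gain of order $k$* if

- $H(\kappa^0)\succ0$, and $I-D^TD\succ0$ at $\kappa^0$;
- $p(t,\kappa^0)=t^kg(t)$, where $g$ has no root in $[0,\infty)$;
- the gradients of $p_0,\dots,p_{k-1}$ at $\kappa^0$ are linearly independent.

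In words, the closed-loop response touches the performance bound at zero frequency with a high order of contact, and the gains can unfold this contact freely. By the implicit function theorem, the plants of given dimensions that have a flat gain of order $k$ form an open set.

*Theorem 3.3:* Suppose that the plant has a flat gain $\kappa^0$ of order $k\ge2$, and put $\ell=\lfloor k/2\rfloor$. Let $\mathcal K$ be a semi-algebraic set that coincides with $\mathcal K_\infty$ in a neighborhood of $\kappa^0$, up to a set of measure zero. Then every description of $\mathcal K$ satisfies

$$(md+3)^r\ge(3/2)^\ell,$$

and in particular $r\ge1$. Every affine description of $\mathcal K$ satisfies $r\ge\ell/4$.

*Proof:* By Lemma 2.5, it suffices to find a point $\hat\kappa$ at which the sign set of $\mathcal K$ is $S_\ell$. Note that $k\le q$, and consider the monic polynomial of degree $k$

$$\Pi(t)=(t+z_k^2)^{k-2\ell}\prod_{j=1}^{\ell}\big((t-z_{2j-1})^2-z_{2j}\big).$$

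Renumber the gains so that the Jacobian of $p_0,\dots,p_{k-1}$ with respect to $\kappa_1,\dots,\kappa_k$ is invertible at $\kappa^0$. Put $\hat\kappa_i=\kappa_i^0+z_i$ for $i>k$.

The $k$ coefficients of the remainder of $p(t,\kappa)$ modulo $\Pi$ are polynomials in $(\kappa,z)$. They reduce to $p_0,\dots,p_{k-1}$ at $z=0$. The formal implicit function theorem therefore gives $\hat\kappa_1,\dots,\hat\kappa_k\in\mathbb R[[z_1,\dots,z_q]]\subset L_q$ such that

$$p(t,\hat\kappa)=\Pi(t)\,\hat g(t),$$

where $\hat\kappa-\kappa^0$ and the coefficients of $\hat g-g$ are infinitesimal.

The coordinates of $\hat\kappa$ are algebraically independent over $\mathbb R$. Indeed, the roots of $\Pi$ are algebraic over $\mathbb R(\hat\kappa)$, hence so are $z_1,\dots,z_k$, while $z_{k+1},\dots,z_q$ belong to this field.

In a real ball around $\kappa^0$, the sets $\mathcal K$ and $\mathcal K_\infty$ differ by a semi-algebraic set of measure zero. This difference lies in the zero set of a non-zero real polynomial, which cannot vanish at $\hat\kappa$. By transfer, $\mathcal K$ and $\mathcal K_\infty$ have the same sign set at $\hat\kappa$.

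Fix $\sigma\in X$. The two matrix inequalities of (8) are open conditions, so they hold at $\hat\kappa$. Having no root in $[0,\infty)$ is an open condition on polynomials of exact degree $n-k$, so $\hat g$ has no non-negative root in $R_\sigma$. Thus $\hat\kappa\in\mathcal K_\infty(R_\sigma)$ if and only if $\Pi$ has no non-negative root.

The $j$th quadratic factor has roots in $R_\sigma$ exactly when $z_{2j}>0$. In that case both roots $z_{2j-1}\pm\sqrt{z_{2j}}$ have the sign of $z_{2j-1}$, because $\sqrt{z_{2j}}/z_{2j-1}$ is infinitesimal. The linear factor, if present, has a negative root. The sign set is therefore $S_\ell$. ■

### E. Examples

*1) Chain of integrators:* Consider $y_1^{(k)}=u_1+u_2$ with measurements $y_2=-(y_1,\dot y_1,\dots,y_1^{(k-1)})$. Then

$$T(s)=\frac1{a(s)},\qquad a(s)=s^k+\kappa_ks^{k-1}+\dots+\kappa_1,\qquad p(\omega^2,\kappa)=|a(\mathrm i\omega)|^2-1 .$$

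Take for $a$ the Butterworth polynomial, that is, the monic Hurwitz polynomial with $|a(\mathrm i\omega)|^2=1+\omega^{2k}$. Then $p=t^k$.

The differential of $a\mapsto a(s)a(-s)$ sends a polynomial $b$ of degree less than $k$ to $a(s)b(-s)+a(-s)b(s)$. If this vanishes, then $a$ divides $b$, because $a(s)$ and $a(-s)$ are coprime. So $b=0$, and the Butterworth gain is flat of order $k$.

Given $n,q\ge k$, append $n-k$ decoupled states $\dot x_i=-x_i$ and $q-k$ zero measurements. This multiplies $p$ by $(1+t)^{n-k}$, which acts invertibly on its first $k$ coefficients. The gain remains flat of order $k$, and all nearby plants have such a gain. Taking $k=\min(n,q)$ in Theorem 3.3 and using Theorem 3.2, we obtain the announced result.

*Corollary 3.4:* Let $n,q\ge2$ and $\ell=\lfloor\min(n,q)/2\rfloor$. Among plants of order $n$ with scalar $u_1,u_2,y_1$ and $q$ measurements, there is a non-empty open set on which the following hold.

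- The set $\mathcal K_\infty$ has no PMI description in the gains alone.
- The least number $r$ of instrumental variables in an affine description satisfies
$$\ell/4\le r\le\min(2n,\,q+1).$$
- If $q\ge n\ge3$, then descriptions with $md$ bounded by a fixed polynomial in $n$ need $r=\Omega(n/\log n)$. The value $r=\lceil2n/\log_3n\rceil$ is attained with $m\le11n+3$ and $d\le6n$.

*2) Double integrator:* For $k=n=q=2$, the first example is a proportional-derivative design with

$$p=t^2+(\kappa_2^2-2\kappa_1)t+\kappa_1^2-1 .$$

The set $\mathcal K_\infty$ is given by $\kappa_1>1$, $\kappa_2>0$ and the alternative

$$\kappa_2^2-2\kappa_1>0\quad\text{or}\quad4\kappa_1\kappa_2^2-\kappa_2^4-4>0 .$$

The curve $4\kappa_1\kappa_2^2=\kappa_2^4+4$ bounds $\mathcal K_\infty$ for $0<\kappa_2<\sqrt2$. At the Butterworth gain $(1,\sqrt2)$ it enters the interior of $\mathcal K_\infty$, which is the visible form of the obstruction.

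By Theorem 3.3, one instrumental variable is necessary. One also suffices, in place of the three in the bounded real lemma:

$$\kappa_1>1,\quad\kappa_2>0,\quad w>0,\quad\kappa_2^2-2\kappa_1+w\,(4\kappa_1\kappa_2^2-\kappa_2^4-4)>0 .$$

## IV. CONCLUSION

Lyapunov variables can be eliminated from stability and $H_2$ constraints, but in general not from $H_\infty$ constraints. In the worst case, the number of affine instrumental variables needed is of the order of $\min(n,q)$, however large the matrix inequality may be. For $q\ge n$ and a scalar disturbance, polynomial dependence on these variables saves exactly a logarithmic factor in order of magnitude if size and degree remain polynomial.

The lower bounds concern descriptions that are exact up to measure zero, so they leave room for inner and outer approximations in the gains alone. The constructions establish the variable counts, and we make no claim about their numerical behavior. In particular, the variables in Theorem 3.2(a) may be unbounded, so the compactness assumption of the hierarchy in [15] need not hold.

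Several questions remain open. The constants in Corollary 3.4 do not match, and we have no bound on the size and degree in Theorem 2.4. We also do not know whether $O(n)$ affine variables suffice for an exact description when all inequalities must be strict, or when the dependence on the gains must be affine as well.

## REFERENCES

[1] F. Acquistapace, C. Andradas, F. Broglia. Separation of semialgebraic sets. J. Amer. Math. Soc., 12:703–728, 1999.

[2] H. Anai, S. Hara. Fixed-structure robust controller synthesis based on sign definite condition by a special quantifier elimination. Proc. American Control Conf., 2000.

[3] C. Andradas, L. Bröcker, J. M. Ruiz. Constructible sets in real geometry. Springer, Berlin, 1996.

[4] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom., 3(1):128–151, 2019.

[5] S. Basu, R. Pollack, M.-F. Roy. Algorithms in real algebraic geometry. 2nd ed., Springer, Berlin, 2006.

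[6] G. Blekherman, P. A. Parrilo, R. R. Thomas (Editors). Semidefinite optimization and convex algebraic geometry. SIAM, Philadelphia, 2013.

[7] J. Bochnak, M. Coste, M.-F. Roy. Real algebraic geometry. Springer, Berlin, 1998.

[8] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. Linear matrix inequalities in system and control theory. SIAM, Philadelphia, 1994.

[9] L. Bröcker. On basic semialgebraic sets. Expo. Math., 9:289–334, 1991.

[10] G. Calafiore, M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. Math. Program., 102:25–46, 2005.

[11] G. Cohen, I. Shinkar. The complexity of DNF of parities. Proc. Innovations in Theoretical Computer Science, 2016.

[12] L. Danzer, B. Grünbaum, V. Klee. Helly's theorem and its relatives. Proc. Sympos. Pure Math., 7:101–180, 1963.

[13] A. J. Engler, A. Prestel. Valued fields. Springer, Berlin, 2005.

[14] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, R. R. Thomas. Lifting for simplicity: concise descriptions of convex sets. SIAM Review, 64(4), 2022.

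[15] D. Henrion, J. B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. IEEE Trans. Autom. Control, 51(2):192–202, 2006.

[16] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. Ann. of Math., 79:109–326, 1964.

[17] D. Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821, 2026.

[18] J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

[19] T. S. Motzkin. The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension. In Inequalities II, Academic Press, New York, 1970.
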